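# When Is Constant Demand Best for a Large Bike Sharing System?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bike sharing systems are sized with stationary queueing formulas, although their demand changes by the hour. We determine when these formulas err on one side only. We study a closed network with finitely many station types, origin–destination routing, and ride durations with finite means and bounded hazard rates, as the number of stations grows. When docks are unlimited, constant demand maximizes long-run throughput for every fleet size and every vector of mean demands if and only if the law of a ride satisfies an explicit Fourier inequality, which we call passivity. The comparison covers all bounded demand rates that are common to the stations of a type, including rates that react to the state of the system. Origin-independent routing with exponential rides is passive. Non-reversible routing and lognormal rides are not, and on one-way loops the gain from periodic demand can be arbitrarily large. For finite docks we work in the mean field limit. There, passivity is equivalent to an inequality that bounds any saving in fleet by an explicit multiple of the additional blocking. For origin-independent routing, exponential rides and a common sinusoidal demand profile, we also bound the amplitude and phase of the number of bikes in circulation.

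## 1 Introduction

A bike sharing system is a closed queueing network. A fixed fleet moves among the stations, and the customers at a station act as the server of the bikes parked there. When demand is constant, the network has a product form equilibrium. This gives simple formulas for the number of trips that a fleet can support and for the proportions of empty and full stations [6, 7, 8, 9].

Real demand is far from constant. Tao and Pender [20] document the rush hours of Citi Bike and simulate their model with periodic arrival rates. They leave three matters open: the size of the response to periodic demand, the effect of non-exponential ride durations, and routing that depends on the origin of a ride.

A basic question lies behind all three. *If the stationary formula is evaluated at the average demand, is the sign of the error known?* One expects rush hours to waste bikes, so that the formula is optimistic. In a closed network, however, today's departures are tomorrow's supply. A wave of bikes can reach a district just before its customers do, and then variation helps.

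We answer the question exactly for large networks with unlimited docks, and give the corresponding inequality for finite docks. Let $I$, $J$ and $S$ be the origin type, destination type and duration of a typical ride, and let $\iota=\sqrt{-1}$. The deciding condition is
$$
\operatorname{Im}\,\mathbb E\big[e^{-\iota\omega S}z_I\overline{z_J}\big]\le 0\qquad\text{for all }\omega>0\text{ and all complex vectors }z .
$$
It involves neither the demand, nor the fleet, nor the capacities. Although it is linear and tests one frequency at a time, it governs the nonlinear system under demand of any shape and amplitude.

### 1.1 Main Contributions of Paper

Under Assumption 3.1, we prove the following.

- With unlimited docks, the stationary formula bounds the limiting long-run throughput of the stochastic network, for all fleets and demands, if and only if the condition above holds (Theorem 5.1). No universal multiple of the formula is a bound for all networks (Proposition 7.1).
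- With finite docks, in the mean field limit, the same condition is necessary and sufficient for an explicit exchange inequality between fleet and blocking (Theorem 5.2).
- For origin-independent routing and a common duration law, we bound the fleet cost of rush hours by a covariance that can be computed from ride data (Corollary 6.1).
- For the model of [20] with a common sinusoidal profile, the relative amplitude of the circulating fleet is at most that of the demand times the cosine of the phase shift (Corollary 6.2).

### 1.2 Organization of Paper

Section 2 reviews earlier work. Section 3 gives the model and defines passivity. Section 4 connects long-run averages to the mean field equations. Section 5 contains the main theorems, Section 6 two extensions, and Section 7 two examples. Sections 8 and 9 discuss applications and open questions. The longer proofs are in the Appendix.

## 2 History and Literature Review

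George and Xia [9] sized vehicle fleets with a closed network of unlimited stations. Finite capacities were analyzed by Fricker, Gast and Mohamed [6, 7], and with general routing by Fricker and Tibi [8]. Tao and Pender [20] proved mean field and diffusion limits on finite horizons. Mohamed [14] recently obtained a mean field limit with distance-dependent durations, and we use that paper's device of revealing a destination only when the ride ends. The fleet sizing results in these papers assume constant demand.

For one queue, our question goes back to Ross [16], who conjectured that a constant Poisson rate minimizes delay and loss. Rolski [15] proved the delay inequality for a single server. Heyman [10] gave a counterexample to the loss inequality, which does hold for one exponential server without waiting room [19]. In control theory the same question is called the gain of entrainment. Its absence was proved for one site in [11, 17], and recently for the ribosome flow model, an open chain of sites, by Massas and Margaliot [13].

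These results do not settle the closed network. Rolski's inequality concerns the queue *seen by arrivals*, whereas the fleet pays for the *time-average* queue. The two differ at each station, in either direction. Our main observation is that their total difference over the network is a spectral quadratic form, whose sign is decided by the law of a ride.

Several tools are borrowed. Storage functions and the word "passive" come from the theory of dissipative systems [21]. A frequency test for the *local* optimality of a steady state is due to Bittanti, Fronza and Guardabassi [1]; our criterion is global. The proof of Proposition 4.3 adapts Liggett's ordering argument for attractive particle systems [12]. Proposition 5.3(c) is Rolski's inequality for exponential service after a time change, and Theorem 5.2(a) is a single-station inequality of Ross's type. We prove both because we need them, and claim no priority for them.

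## 3 Bike-Sharing Queueing Model

There are $M$ bikes and $N$ stations of $n$ types, where $n$ is fixed. Type $i$ has $N_i$ stations, each of capacity $K_i\in\{1,2,\dots,\infty\}$. Customers arrive at each of them with intensity $\lambda^N_i(t)$. A customer who finds no bike is lost, and otherwise starts a ride.

Independently of the past, a ride from type $i$ lasts a time in $du$ and ends in type $j$ with probability $f_{ij}(u)\,du$. Its final station is uniform within that type. A rider who finds this station full starts a new ride from it. At time zero every bike is parked or is starting a ride.

The model of Tao and Pender is the case $f_{ij}(u)=\pi_j\mu e^{-\mu u}$.

| Symbol | Meaning |
|---|---|
| $P_{ij}=\int_0^\infty f_{ij}$ | routing matrix |
| $\pi$ | invariant probability vector of $P$ |
| $Q_i(u)=\sum_j\int_u^\infty f_{ij}$ | probability that a ride from type $i$ outlasts $u$ |
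| $S$ | typical duration, with density $\sum_{i,j}\pi_if_{ij}$ |
| $\tau=\mathbb ES$ | mean duration |
| $\hat f_{ij}(\omega)=\int_0^\infty e^{-\iota\omega u}f_{ij}(u)\,du$ | transform of the ride law |

**Assumption 3.1.**

1. $N_i/N\to w_i>0$ and $M/N\to\gamma\in(0,\infty)$.
2. $P$ is irreducible, $\tau<\infty$, and $\sum_jf_{ij}\le HQ_i$ for a constant $H$.
3. The rates $\lambda_i^N$ are bounded uniformly in $N$ and $t$. They are predictable with respect to the history of the system, in which the duration and destination of a ride are revealed when it ends. For each $N$, $T^{-1}\mathbb E\int_0^T\lambda_i^N\,dt\to\bar\lambda_i>0$ as $T\to\infty$.

Item 3 allows periodic demand, and also demand steered by feedback at the level of types. We measure performance by
$$
\theta_N=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E[\text{number of rides started in }[0,T]].
$$
With unlimited docks, this is the rate of served customers per station.

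### 3.1 The Stationary Benchmark

Let $\nu_K^\rho$ be the probability law on $\{0,\dots,K\}$ proportional to $\rho^k$, and let $L_K(\rho)$ be its mean. Thus $L_\infty(\rho)=\rho/(1-\rho)$ for $\rho<1$, and we set $L_\infty(\rho)=\infty$ otherwise. Define
$$
\rho_i(\theta)=\frac{\theta\pi_i}{w_i\bar\lambda_i},\qquad 
\Gamma(\theta)=\tau\theta+\sum_iw_iL_{K_i}(\rho_i(\theta)).\tag{3.1}
$$
This is the fleet per station that the stationary model needs to sustain $\theta$ rides per station and unit time. Its prediction for a fleet $\gamma$ is the unique root $\theta^*$ of $\Gamma(\theta^*)=\gamma$.

### 3.2 Passive Networks

**Definition 3.2.** The network is *passive* if
$$
\operatorname{Im}\sum_{i,j}\pi_i\hat f_{ij}(\omega)z_i\overline{z_j}\le0\qquad\text{for all }\omega>0,\ z\in\mathbb C^n.\tag{3.2}
$$

**Proposition 3.3.**

(a) In a passive network, $P$ is reversible and $\mathbb E\sin(\omega S)\ge0$ for all $\omega>0$.

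(b) If $f_{ij}=P_{ij}f$, the network is passive if and only if these two conditions hold and $P$ has no negative eigenvalue.

(c) If $\mathbb P(S\le u)=o(u^2)$ as $u\downarrow0$, the network is not passive.

*Proof.* (a) Take $z=\mathbf 1$ for the sine condition. Next let $\omega\downarrow0$ and apply (3.2) to both $z$ and $\bar z$. This shows that $\sum\pi_iP_{ij}z_i\overline{z_j}$ is always real, so $\pi_iP_{ij}$ is symmetric.

(b) For reversible $P$, the left side of (3.2) equals $-\mathbb E\sin(\omega S)\sum\pi_iP_{ij}z_i\overline{z_j}$. Moreover $\mathbb E\sin(\omega S)\sim\omega\tau>0$ for small $\omega$.

(c) The continuous integrable function $u\mapsto\mathbb P(S>|u|)$ has Fourier transform $2\mathbb E\sin(\omega S)/\omega$. Under passivity it is therefore a characteristic function. A characteristic function equal to $1-o(u^2)$ is identically one [5, Chapter XV], which contradicts integrability. ∎

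The model of [20] is passive. It remains so with gamma durations of shape in $[1,2]$, but not with a larger shape. Lognormal durations, which [20] finds closer to the data, are never passive. Neither is a shuttle between two districts, $P_{12}=P_{21}=1$, with a common exponential duration.

## 4 Mean Field Limit

Let $Y^N_{i,k}$ be the proportion of type $i$ stations holding $k$ bikes, and let $m_i^N=\sum_kkY^N_{i,k}$. A ride from type $i$ of age $u$ ends in type $j$ at rate $f_{ij}(u)/Q_i(u)$. Hence all stations of type $j$ receive riders with the same intensity $a_j^N\le HM/N_j$.

Long-run behavior is described by stationary solutions of the limit equations, in the following sense.

**Definition 4.1.** A *regime* is a measurable stationary process $(\lambda_i,a_i,y_i)_{i\le n}$, indexed by $t\in\mathbb R$. The rates $\lambda_i,a_i$ are nonnegative and uniformly bounded, and $y_i$ is a probability vector on $\{0,\dots,K_i\}$. Put
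$$
G_{i,k}=\sum_{l\ge k}y_{i,l},\qquad m_i=\sum_{k\ge1}G_{i,k},\qquad d_i=\lambda_iG_{i,1}+a_iy_{i,K_i},
$$
with $y_{i,\infty}=0$. We require that, almost surely, the $G_{i,k}$ are absolutely continuous and, for almost every $t$,
$$
\dot G_{i,k}=a_iy_{i,k-1}-\lambda_iy_{i,k}\qquad(1\le k\le K_i),\tag{4.1}
$$
$$
w_ja_j(t)=\sum_iw_i\int_0^\infty d_i(t-u)f_{ij}(u)\,du,\tag{4.2}
$$
$$
\sum_iw_im_i(t)+c(t)\le\gamma,\qquad c(t):=\sum_iw_i\int_0^\infty d_i(t-u)Q_i(u)\,du.\tag{4.3}
$$

Here $d_i$ is the rate at which rides start from a station, and $c$ is the circulating fleet per station. The inequality in (4.3) allows bikes to pile up at a vanishing fraction of unlimited stations. A periodic solution with a uniformly random phase is a regime, and $\mathbb E$ is then the average over a period. We call this a *periodic regime*.

Summing (4.1) gives $\dot m_i=a_i-d_i$. With (4.2), this shows that the left side of (4.3) is constant in time. Taking expectations and using irreducibility gives
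$$
\bar a_i:=\mathbb Ea_i=\mathbb Ed_i=\theta\pi_i/w_i
$$
for a number $\theta$, the *flow* of the regime. With $\bar\lambda_i=\mathbb E\lambda_i$, the load $\bar a_i/\bar\lambda_i$ is $\rho_i(\theta)$.

**Proposition 4.2 (Limits are regimes).** Let $T_N\to\infty$, and let $U_N$ be uniform on $[0,T_N]$ and independent of the system. Every subsequence has a further subsequence along which
$$
(\lambda^N,a^N,Y^N,m^N)(U_N+\cdot)\Rightarrow(\lambda,a,y,\tilde m).
$$
The rates converge in the weak-$*$ topology of $L^\infty(\mathbb R)$, and the other coordinates converge locally uniformly. The limit is stationary, and $(\lambda,a,y)$ is a regime. Each $\tilde m_i-m_i$ is nonnegative, constant in time, and zero if $K_i<\infty$. Finally, $\sum_iw_i\tilde m_i+c=\gamma$.

*Proof.* See Appendix A.1. ∎

In particular, expected averages over $[0,T_N]$ of a rate, or of a rate times a state coordinate, converge to the corresponding expectations in the limit.

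**Proposition 4.3 (Identification of periodic limits).** Let all $K_i=\infty$, and let $\lambda^N=\lambda$ be deterministic, continuous, positive and periodic. Suppose a periodic regime has this demand, flow $\theta'$, and equality in (4.3). Then $\theta_N\to\theta'$. In particular, constant demand gives $\theta_N\to\theta^*$.

*Proof.* See Appendix A.5. ∎

## 5 Comparison with the Stationary Model

**Theorem 5.1 (Unlimited docks).** Let Assumption 3.1 hold with all $K_i=\infty$.

(a) If the network is passive, then $\limsup_N\theta_N\le\theta^*$ for every fleet size and every demand.

(b) If it is not passive, there are a fleet size and a deterministic, continuous, positive, periodic demand for which $\lim_N\theta_N>\theta^*$.

For finite docks we also have to count failures. In a regime with $\theta>0$ and all $\bar\lambda_i>0$, write $\rho_i=\rho_i(\theta)$ and
$$
\ell_i=\frac{\mathbb E[\lambda_iy_{i,0}]}{\bar\lambda_i},\qquad 
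b_i=\frac{\mathbb E[a_iy_{i,K_i}]}{\bar a_i},\qquad 
q_i=\frac{\mathbb E[a_im_i]}{\bar a_i}.
$$
These are the fraction of lost customers, the fraction of blocked riders, and the mean number of bikes found by an arriving rider. For finite capacities, define
$$
\varepsilon_i=b_i-\nu_{K_i}^{\rho_i}(K_i),\qquad \kappa_K(\rho)=\sum_{l=1}^{K+1}(K+2-l)\rho^l .
$$
Thus $\varepsilon_i$ is the excess blocking over the stationary model with the same flow.

**Theorem 5.2 (Arbitrary docks).** Consider regimes with $\theta>0$ and all $\bar\lambda_i>0$.

(a) In any network, every type with $K_i<\infty$ satisfies $\ell_i-\nu_{K_i}^{\rho_i}(0)=\rho_i\varepsilon_i\ge0$. In particular, $\ell_i+b_i\ge2/(K_i+1)$.

(b) In a passive network,
$$
\Gamma(\theta)\le\gamma+\sum_{i:K_i<\infty}w_i\,\kappa_{K_i}(\rho_i)\,\varepsilon_i.\tag{5.1}
$$

(c) In a network that is not passive, (5.1) fails for some periodic regime. This remains true if $\kappa$ is replaced by any other finite function of $K$ and $\rho$.

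The proofs have three steps. The first treats a station, the second the network, and the third constructs a favorable demand.

**Proposition 5.3 (Station inequalities).** Consider one type in a regime, and drop its index.

(a) For every $r>0$, with $r<1$ if $K=\infty$,
$$
\mathbb E\big[(a-r\lambda)(m-L_K(r))\big]\ge0.\tag{5.2}
$$
If $K=\infty$, then also
$$
\mathbb E[\lambda m]=\mathbb E[a(m+1)].\tag{5.3}
$$

(b) If $K<\infty$ and $\bar a,\bar\lambda>0$, then $\ell-\nu_K^\rho(0)=\rho\varepsilon\ge0$ and $q\ge L_K(\rho)-\kappa_K(\rho)\varepsilon$.

(c) If $K=\infty$ and $\bar a,\bar\lambda>0$, then $\rho<1$ and $q\ge L_\infty(\rho)$.

*Proof.* See Appendix A.2. ∎

**Proposition 5.4 (Arrival inequality).** In a passive network, every regime with $\theta>0$ satisfies
$$
\sum_iw_iq_i+\tau\theta\le\gamma.\tag{5.4}
$$

*Proof.* See Appendix A.3. ∎

With constant demand, the arrival theorem for closed networks [18] says in the limit that riders see time averages at each station. Inequality (5.4) is what remains of it when demand varies.

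**Proposition 5.5 (Resonant demand).** Suppose the network is not passive. Fix loads $\rho_i>0$, with $\rho_i<1$ if $K_i=\infty$. There is $\eta>0$ such that, for every small $\theta>0$, some periodic regime with continuous positive demand has flow $\theta$, loads $\rho_i$, and equality in (4.3), where
$$
\gamma=\Gamma(\theta)-\eta\theta+O(\theta^2),\qquad \varepsilon_i=O(\theta^2)\ \text{ whenever }K_i<\infty .
$$

*Proof.* See Appendix A.4. ∎

*Proof of Theorem 5.2.* Part (a) is Proposition 5.3(b), together with $\nu_K^\rho(0)+\nu_K^\rho(K)\ge2/(K+1)$. The latter holds because $k\mapsto\rho^k$ is convex. For (b), insert the lower bounds on $q_i$ from Proposition 5.3 into (5.4). For (c), let $\theta\downarrow0$ in Proposition 5.5. ∎

*Proof of Theorem 5.1.* (a) Pass to a subsequence along which $\theta_N$ tends to its upper limit $\theta$. We may assume $\theta>0$. Choose $T_N\ge N^2$ so that, over $[0,T_N]$, the mean ride rate and the mean demands are within $1/N$ of $\theta_N$ and $\bar\lambda_i$. Proposition 4.2 produces a regime with flow $\theta$ and mean demands $\bar\lambda_i$. By (5.1), $\Gamma(\theta)\le\gamma$, so $\theta\le\theta^*$.

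(b) Proposition 5.5 gives a periodic regime with $\Gamma(\theta)>\gamma$, that is, $\theta>\theta^*$. Proposition 4.3 shows that $\theta_N\to\theta$ for its demand and fleet. ∎

## 6 Extensions

### 6.1 The Fleet Cost of Rush Hours

When destinations do not depend on origins, the comparison can be made quantitative without passivity. Let $D=\sum_iw_id_i$ be the rate at which rides start.

**Corollary 6.1.** If $f_{ij}=\pi_jf$, every regime with $\theta>0$ and all $\bar\lambda_i>0$ satisfies
$$
\Gamma(\theta)+\frac{\operatorname{Cov}(D,c)}{\theta}\le\gamma+\sum_{i:K_i<\infty}w_i\kappa_{K_i}(\rho_i)\varepsilon_i .
$$
For exponential rides, the covariance term equals $\operatorname{Var}(c)/\mathbb Ec$.

*Proof.* Put $A=\sum_jw_ja_j$. Then $w_ja_j=\pi_jA$, so (4.3) gives $\sum_jw_jq_j\le\gamma-\mathbb E[Ac]/\theta$. Since $\dot c=D-A$ and $c^2$ is stationary, $\mathbb E[Ac]=\mathbb E[Dc]$. Also $\mathbb Ec=\tau\theta$. Now apply Proposition 5.3. For exponential rides, $A=\mu c$. ∎

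The covariance is the integral of $\mathbb E\sin(\omega S)/\omega$ against the spectral measure of $D-\theta$. Because $\sin x\ge x-x^2/\pi$ for $x\ge0$, every oscillation of $D$ with period at least $2\mathbb ES^2/\mathbb ES$ contributes a nonnegative amount. For the Citi Bike durations reported in [20], with mean 713 seconds and standard deviation 492 seconds, this threshold is about 35 minutes.

### 6.2 Amplitude and Phase of the Circulating Fleet

**Corollary 6.2.** Let $f_{ij}(u)=\pi_j\mu e^{-\mu u}$, with arbitrary capacities, and let $\lambda_i=\bar\lambda_ih$ with $\bar\lambda_i>0$ and $\mathbb Eh=1$. In a regime with equality in (4.3), the relative circulation $R=\mu c/\theta^*$ satisfies
$$
\mathbb E(R-1)^2\le\mathbb E[(R-1)(h-1)].\tag{6.1}
$$
In particular, suppose $h(t)=1+\alpha\sin\omega t$ with $0<\alpha\le1$, and the solution has the same period. If the first harmonic of $R$ is $\beta\sin(\omega t-\varphi)$ with $\beta>0$, then $\beta\le\alpha\cos\varphi$.

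*Proof.* Take $r_i=\rho_i(\theta^*)$. Then $a_i-r_i\lambda_i=(\theta^*\pi_i/w_i)(R-h)$, so (5.2) gives $\mathbb E[(R-h)(m_i-L_{K_i}(r_i))]\ge0$. Sum with weights $w_i$, and use
$$
\sum_iw_i\big(m_i-L_{K_i}(r_i)\big)=\frac{\theta^*}{\mu}(1-R).
$$
This gives (6.1). By Parseval's identity, its left side is at least $\beta^2/2$ and its right side equals $\alpha\beta\cos(\varphi)/2$. ∎

For the $M_t/M/\infty$ queue, $\beta=\alpha\cos\varphi$ exactly [4]. That relation is thus an upper envelope for the nonlinear network at every amplitude. In particular, the phase shift is less than a quarter of a period.

## 7 Examples

The gain in Proposition 5.5 is small. On a one-way loop it can be as large as we like.

**Proposition 7.1.** Let $n\ge2$, $w_i=1/n$, $K_i=\infty$, and $f_{i,i+1}(u)=\mu e^{-\mu u}$, with indices modulo $n$. There are $\mu$, $\gamma$ and a periodic demand such that
$$
\liminf_N\theta_N\ge\frac{n}{3\log(n+1)}\,\theta^*.
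$$

*Proof.* See Appendix A.6. ∎

The next example shows that the blocking term in (5.1) cannot be dropped, even if one counts served customers only.

**Example 7.2.** In the model of [20], take two types with $w_1=w_2=1/2$ and $K_1=K_2=\mu=\gamma=2$. Put $x=w_2\lambda_2/\pi_2$, and let $\lambda_1\to\infty$ and $\pi_2\to0$ with $x$ fixed. The blocked fraction of all rides tends to zero. By (3.1) and the symmetry $L_2(\rho)=2-L_2(1/\rho)$, both $\theta^*$ and the rate of served customers tend to the root of
$$
\theta=2+L_2(x/\theta),\qquad\text{namely}\qquad\theta=2+\frac x2+\frac{x^2}8+O(x^3).
$$
This root is analytic and strictly convex near $x=0$. A fair mixture of the equilibria for two small values of $x$ is a regime. For large $\lambda_1$ and small $\pi_2$, it has a larger flow and serves more customers than the equilibrium at the mean demand.

## 8 Applied and Practical Value

In a large passive network with unlimited docks, the stationary fleet $\Gamma(\theta)$ is a necessary investment for a target throughput $\theta$. No rescheduling of a given mean demand reduces it, even if the schedule reacts in real time at the level of types. The same holds in any network with origin-independent routing, a common duration law and unlimited docks whenever the measured covariance in Corollary 6.1 is nonnegative.

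With finite docks, Theorem 5.2(a) extends the floor $2/(K+1)$ of Fricker and Gast [6] to arbitrary demand, provided failures are counted per user and not per unit time. Theorem 5.2(b) compares costs. Suppose one lost customer and one blocked rider together cost $c_0$, and a bike costs $c_1$ per unit time. In a passive network, a regime is then at least as expensive as the stationary system with the same flow whenever $c_1\kappa_{K_i}(\rho_i)\le c_0\bar a_i$ for every finite type.

## 9 Conclusion

For large bike sharing networks, the comparison with the stationary model is decided by one property of the law of a ride. The stationary formula depends on that law only through $\pi$ and $\tau$. Its validity as a bound depends on the reversibility of the routing and on the shape of the durations, which the formula does not see.

Our results are asymptotic in the number of stations. We do not know whether a passive network with unlimited docks and deterministic demand satisfies the throughput comparison exactly at fixed $N$. It would also be useful to find the largest possible gain for a given law that is not passive, and to include the repositioning mechanism of [20].

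## A Appendix

We repeatedly use the fact that the derivative of a bounded, uniformly Lipschitz, stationary process has mean zero.

### A.1 Proof of Proposition 4.2

Extend the system to negative times with zero rates and a constant state. Define $G^N$ and $d^N$ from $Y^N$ as in Definition 4.1. The rates lie in a weak-$*$ compact metrizable set.

The process $G^N_{i,k}$ has the drift in (4.1), and $m_i^N$ has drift $a_i^N-d_i^N$. These processes and their drifts are bounded. Their martingale parts have jumps $O(1/N)$ and brackets $O(1/N)$ per unit time. Doob's inequality gives tightness, with Lipschitz limits.

A shift by $s$ changes the law of $U_N$ by at most $|s|/T_N$ in total variation, so limits are stationary. To define a limiting rate at every time, take the upper limit of its averages over $[t-1/l,t]$ as $l\to\infty$. This operation commutes with shifts.

The bound $G^N_{i,k}\le M/(kN_i)$ shows that $y_i$ is a probability vector. The product of a weak-$*$ convergent rate and a bounded, locally uniformly convergent coordinate converges weak-$*$. This gives (4.1) and $\dot{\tilde m}_i=a_i-d_i=\dot m_i$. Fatou's lemma gives $\tilde m_i\ge m_i$, with equality if $K_i<\infty$.

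It remains to treat the rides. Condition on $U_N$ and measure time from it. For $\phi\in C_c(\mathbb R)$, consider
$$
Z=\sum_{\text{rides}}\phi(\text{end time})\,\mathbf 1\{\text{the ride ends in type }j\}.
$$
Compensating the arrivals gives $Z=N_j\int\phi\,a_j^N\,dt+O_P(\sqrt N)$.

Alternatively, order the rides by their starting times. The initial rides contribute $o_P(N)$, because $U_N\to\infty$ in probability. For every later ride, given its start, its origin and all earlier rides, the destination and duration have law $f_{ij}(u)\,du$. Replacing each term by its conditional mean changes $Z$ by a sum of martingale differences. Rides start at rate $O(N)$, so this sum has second moment $O(N\|\phi\|_2^2)$. Compensating the starts then gives
$$
Z=\sum_iN_i\int d_i^N(t)\int_0^\infty\phi(t+u)f_{ij}(u)\,du\,dt+o_P(N).
$$
The inner integral belongs to $L^1\cap L^2$ as a function of $t$. Passing to the limit proves (4.2).

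Apply the same argument to the indicator that a ride is in progress at a fixed time. Its conditional mean is $Q_i$ evaluated at the age, and $Q_i\in L^1\cap L^2$. The number of bikes in circulation, divided by $N$, therefore converges to $c$. Conservation of bikes gives $\sum_iw_i\tilde m_i+c=\gamma$. ∎

### A.2 Proof of Proposition 5.3

**Three identities.** Let $K<\infty$, and fix $r>0$ with $r\ne1$. With $G_0=1$ and $G_{K+1}=0$, put
$$
\sigma=\frac{r^{K+1}}{1-r^{K+1}},\qquad g_k=G_k+\sigma,\qquad \xi_k=\frac{g_{k+1}}{rg_k},\qquad \psi_k=\log\frac{g_k}{g_0r^k}.
$$
Every $g_k$ lies in $[\sigma,1+\sigma]$, so it is bounded away from zero and has the sign of $1-r$. We have $\psi_0=\psi_{K+1}=0$ and $\psi_{k+1}-\psi_k=\log\xi_k$. Hence $\sum_{k=0}^K\log\xi_k=0$. If $y=\nu_K^r$, then every $\xi_k=1$.

Let $\chi(\xi)=\xi-1-\log\xi\ge0$, and define
$$
\mathcal D_1=\sum_{k=0}^K\Big[\frac ar\chi(1/\xi_k)+r\lambda\chi(\xi_k)\Big],\qquad
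\mathcal D_2=\sum_{k=0}^K\big[ag_k\chi(\xi_k)+\lambda g_{k+1}\chi(1/\xi_k)\big].
$$
Equation (4.1) implies
$$
\sum_{k=1}^K\frac{\dot G_k}{g_k}=\mathcal D_1+(K+1)\frac{1-r}r(a-r\lambda)-\frac{ay_K}\sigma+\frac{\lambda y_0}{1+\sigma},\tag{A.1}
$$
$$
-\sum_{k=1}^K\psi_k\dot G_k=\mathcal D_2-\frac{1-r}r(a-r\lambda)\big(m-L_K(r)\big),\tag{A.2}
$$
$$
\sum_{k=1}^Kk\dot G_k=a(m+1)-\lambda m-(K+1)ay_K.\tag{A.3}
$$

Identity (A.3) is immediate. For (A.1), use $y_k/g_{k+1}=1/(r\xi_k)-1$, $y_k/g_k=1-r\xi_k$, and $\sum\log\xi_k=0$.

For (A.2), summation by parts turns the left side into $\sum_{k=0}^K(\lambda g_{k+1}-ag_k)\log\xi_k$. Now use
$$
-g_k\log\xi_k=g_k\chi(\xi_k)-\frac{g_{k+1}-rg_k}r,\qquad 
g_{k+1}\log\xi_k=g_{k+1}\chi(1/\xi_k)+g_{k+1}-rg_k .
$$
The sum $\sum_{k=0}^K(g_{k+1}-rg_k)$ is $(1-r)m$ plus a constant, and it vanishes at $y=\nu_K^r$. It therefore equals $(1-r)(m-L_K(r))$, which proves (A.2).

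The three left sides are derivatives of smooth functions of $G$, so they have mean zero. Since $\mathcal D_2$ has the sign of $1-r$, (A.2) proves (5.2) for $r\neq1$. Continuity covers $r=1$.

**Part (b).** Let $\mathcal E=\bar a\varepsilon$ and $\mathcal H=\bar a(q-L_K(\rho))$. The constant triple $(\bar\lambda,\bar a,\nu_K^\rho)$ also solves (4.1). We mark its quantities with a circle.

Both solutions satisfy the balance equation $\bar a(1-b)=\bar\lambda(1-\ell)$. Hence $\mathcal E=\bar\lambda(\ell-\nu_K^\rho(0))$, which is the equality in (b). Take expectations in (A.1)–(A.3) and subtract the same identities for the constant solution. Eliminating $\mathbb E[\lambda m]$ gives
$$
\mathcal E=\sigma(1+\sigma)(\mathbb E\mathcal D_1-\mathcal D_1^\circ),\tag{A.4}
$$
$$
(1-r)^2\mathcal H+r(1-r)(K+1)\mathcal E=r(\mathbb E\mathcal D_2-\mathcal D_2^\circ).\tag{A.5}
$$

We claim that $\mathcal D_2\ge r\sigma\mathcal D_1$. By Cauchy's mean value theorem, $\chi(\xi)=\zeta\chi(1/\xi)$ for some $\zeta$ between $1$ and $\xi$. The $k$th term of $\mathcal D_2$ containing $a$ is therefore the corresponding term of $\mathcal D_1$ times a number between $rg_k$ and $g_{k+1}$. For the terms containing $\lambda$, the factor lies between $g_{k+1}/r$ and $g_k$. All four numbers are at least $r\sigma$, both when $r<1$ and when $r>1$. This proves the claim.

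Combine the claim with (A.4), (A.5) and the identity
$$
(1-r)^2\kappa_K(r)=r(1-r)(K+1)-r^2(1-r^{K+1}).
$$
Since $\sigma(1+\sigma)>0$, we obtain
$$
\mathcal E\ge-\sigma(1+\sigma)\mathcal D_1^\circ,\qquad 
\mathcal H+\kappa_K(r)\mathcal E\ge\frac{r(r\sigma\mathcal D_1^\circ-\mathcal D_2^\circ)}{(1-r)^2}.\tag{A.6}
$$

If $\rho\ne1$, take $r=\rho$, and both right sides vanish. If $\rho=1$, let $r\to1$. Then $|\sigma|$ and $|g_k^\circ|$ have exact order $|1-r|^{-1}$, while
$$
g^\circ_{k+1}-rg^\circ_k=(1-r)g_k^\circ-\frac1{K+1}=O(|1-r|).
$$
So $\xi_k^\circ-1=O(|1-r|^2)$, $\mathcal D_1^\circ=O(|1-r|^4)$ and $\mathcal D_2^\circ=O(|1-r|^3)$. Both right sides of (A.6) tend to zero. This proves (b).

**Unlimited docks.** Fix $r<1$ and truncate the occupancy at a finite level $K$. The vector $(G_1,\dots,G_K)$ satisfies the equations for capacity $K$, except for an extra term $\lambda G_{K+1}$ in $\dot G_K$. Because $|\psi_K|\le(K+1)|\log r|$, this changes (A.2) and (A.3) by $O(KG_K)$.

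Now $KG_K\le m$ is bounded by (4.3), and $KG_K\to0$ because $m$ is finite. Dominated convergence gives (5.2) and (5.3).

If $\bar a,\bar\lambda>0$, these two relations combine to
$$
(1-r)^2q\ge r(2-r)-r^2/\rho\qquad(0<r<1).
$$
If $\rho\ge1$, this forces $q\ge2r/(1-r)$ for all $r<1$, which is impossible. Hence $\rho<1$, and the choice $r=\rho$ proves (c). ∎

### A.3 Proof of Proposition 5.4

Put $x_i=w_id_i/\pi_i$, $v_i=w_ia_i/\pi_i$ and $W_i=w_im_i$. Then
$$
\pi_jv_j(t)=\sum_i\pi_i\int_0^\infty x_i(t-u)f_{ij}(u)\,du,\qquad \dot W_j=\pi_j(v_j-x_j).\tag{A.7}
$$
Since $W_j^2$ is stationary, $\mathbb E[v_jW_j]=\mathbb E[x_jW_j]$. Since $v_j=\theta a_j/\bar a_j$, it follows that
$$
\theta\sum_jw_jq_j=\sum_j\mathbb E[x_jW_j].\tag{A.8}
$$

Bounded measurable stationary processes are continuous in mean square. The time shift thus acts on their closed complex linear span as a unitary group $\int e^{\iota\omega t}\Pi(d\omega)$; see [3, Chapter XI]. Identify each process with its value at time zero, and write $\langle X,X'\rangle=\mathbb E[X\overline{X'}]$. We split the right side of (A.8) by frequency.

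**Nonzero frequencies.** Let $\Sigma_{ij}(d\omega)=\langle\Pi(d\omega)x_i,x_j\rangle$. By (A.7),
$$
\iota\omega\,\Pi(d\omega)W_j=\sum_i\pi_i\hat f_{ij}(\omega)\,\Pi(d\omega)x_i-\pi_j\,\Pi(d\omega)x_j .
$$
Each $\Sigma_{jj}$ is real. Therefore, on $\omega\ne0$,
$$
\operatorname{Re}\sum_j\langle\Pi(d\omega)W_j,x_j\rangle=\frac1\omega\operatorname{Im}\sum_{i,j}\pi_i\hat f_{ij}(\omega)\,\Sigma_{ij}(d\omega).\tag{A.9}
$$
The density of $\Sigma$ with respect to its trace is positive semidefinite, and so is a sum of matrices $(z_i\overline{z_j})$. Passivity makes (A.9) nonpositive for $\omega>0$. Complex conjugation of (3.2) does the same for $\omega<0$.

**Frequency zero.** By the mean ergodic theorem, $\Pi(\{0\})$ maps a process to its time average. Equation (A.7) and irreducibility show that all the $x_j$ have the same time average $\Theta\ge0$, and $\mathbb E\Theta=\theta$. By (4.3), the time average of $\sum_jW_j$ is at most $\gamma-\tau\Theta$. Frequency zero therefore contributes at most
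$$
\mathbb E[\Theta(\gamma-\tau\Theta)]\le\theta(\gamma-\tau\theta).
$$
Dividing (A.8) by $\theta$ proves (5.4). ∎

### A.4 Proof of Proposition 5.5

We first prescribe the flows, and then find a demand that produces them.

**Step 1: the flows.** Choose $\omega>0$ and $z$ such that
$$
\eta:=\frac1{2\omega}\operatorname{Im}\sum_{i,j}\pi_i\hat f_{ij}(\omega)z_i\overline{z_j}>0 .
$$
Let $x_i(t)=1+\operatorname{Re}(z_ie^{\iota\omega t})$, and define $v_j$ by the first equation in (A.7). All these functions have mean one. Write $\nu_i=\nu_{K_i}^{\rho_i}$, with $\nu_i(\infty)=0$. After scaling $z$ down, we may assume $v_i>0$ and $x_i>v_i\nu_i(K_i)$.

Put $\bar a_i=\theta\pi_i/w_i$ and $a_i=\bar a_iv_i$. Equation (4.2) will hold if $d_i=\bar a_ix_i$. We arrange this for each type separately and drop the index.

**Step 2: the demand.** The function
$$
h_0=\frac{x-v\,\nu(K)}{1-\nu(0)}
$$
is positive and has mean $1/\rho$. Let $C_0$ exceed its maximum and its Lipschitz constant. Let $\mathcal B$ be the set of $2\pi/\omega$-periodic, $C_0$-Lipschitz functions with values in $[0,C_0]$ and mean $1/\rho$. This set is convex and compact in the uniform norm.

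For $h\in\mathcal B$, the station with rates $a$ and $\lambda=\bar ah$ has a unique periodic law $y$. For finite $K$, this follows from irreducibility over one period.

For $K=\infty$, let $Z(s,t)$ be the number of arriving bikes minus the number of arriving customers in $(s,t]$. The law of $\sup_{s\le t}Z(s,t)$ is periodic and solves (4.1). As $s$ decreases,
$$
\rho^{-Z(s,t)}\exp\Big(-\frac{1-\rho}{\rho}\int_s^t(a-\rho\lambda)\,du\Big)
$$
is a martingale. The integral is bounded, since its integrand is periodic with mean zero. The maximal inequality gives
$$
G_k(t)\le\rho^k\exp\Big(\sup_{s\le t}\Big|\int_s^t(a/\rho-\lambda)\,du\Big|\Big).\tag{A.10}
$$
So the law is proper, and irreducibility again gives uniqueness. In both cases, tightness and uniqueness show that each $G_k$ depends continuously on $h$ in the uniform norm.

Uniformly over $\mathcal B$, every $G_k$ has derivative $O(\theta)$. For finite $K$, averaging (4.1) gives $\mathbb Ey_k=\rho\,\mathbb Ey_{k-1}+O(\theta)$, so $y=\nu+O(\theta)$. For $K=\infty$, the balance equation $\mathbb E[hG_1]=1$ gives $G_1=\rho+O(\theta)$. Define
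$$
\mathcal Th=s_h\,\frac{x-vy_K}{G_1},
$$
where the scalar $s_h$ makes the mean equal to $1/\rho$. As $\theta\downarrow0$, $\mathcal Th\to h_0$ in the Lipschitz norm, uniformly over $\mathcal B$. For small $\theta$, the map $\mathcal T$ is therefore a continuous self-map of $\mathcal B$. Schauder's theorem gives a fixed point $h$, which is positive.

At this point, $\mathbb E[hG_1]=s_h(1-\mathbb E[vy_K])$. The balance equation says that $\mathbb E[hG_1]=1-\mathbb E[vy_K]$. Hence $s_h=1$ and $d=\bar ax$, as required. Taking $\gamma$ to be the constant value of $\sum_iw_im_i+c$, we obtain a periodic regime.

**Step 3: each station changes only at second order.** Let $\delta=v-\rho h$. It has mean zero, so it has a bounded periodic primitive $\Delta$, and $\mathbb E[\Delta\delta]=0$.

For finite $K$, we have $\dot G_k=\bar a\,\nu(k-1)\,\delta+O(\theta^2)$. Integration by parts gives
$$
\mathbb E[\delta G_k]=-\mathbb E[\Delta\dot G_k]=O(\theta^2).
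$$
Averaging (4.1) now yields
$$
\rho\,\mathbb E[vy_{k-1}]=\rho\,\mathbb E[hy_k]=\mathbb E[vy_k]+O(\theta^2).
$$
Thus the probability vector $\mathbb E[vy]$ equals $\nu+O(\theta^2)$. In particular, $\varepsilon=O(\theta^2)$ and $q=L_K(\rho)+O(\theta^2)$.

For $K=\infty$, we have $\dot m=\bar a\delta+O(\theta^2)$, so $\mathbb E[\delta m]=O(\theta^2)$ in the same way. By (5.3), $\mathbb E[\delta m]=q-\rho(q+1)$. Again $q=L_\infty(\rho)+O(\theta^2)$.

**Step 4: the network gains at first order.** The function $W_j=w_jm_j$ satisfies $\dot W_j=\theta\pi_j(v_j-x_j)$. It is therefore a constant plus $\operatorname{Re}(\hat W_je^{\iota\omega t})$, where
$$
\hat W_j=\frac\theta{\iota\omega}\Big(\sum_i\pi_i\hat f_{ij}(\omega)z_i-\pi_jz_j\Big).
$$
Also $w_jq_j=\mathbb E[v_jW_j]=\mathbb E[x_jW_j]$. Hence
$$
\sum_j(w_jq_j-\mathbb EW_j)=\frac12\operatorname{Re}\sum_j\hat W_j\overline{z_j}=\eta\theta .
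$$
Together with Step 3, this gives $\gamma=\tau\theta+\sum_j\mathbb EW_j=\Gamma(\theta)-\eta\theta+O(\theta^2)$. ∎

### A.5 Proof of Proposition 4.3

Take any subsequence, and choose $T_N\ge N^2$ as in the proof of Theorem 5.1(a). Apply Proposition 4.2 jointly with $U_N$ modulo the period. The limit $(\lambda,a,y,\tilde m)$ and the correspondingly shifted periodic solution $(\lambda,a',y')$ are jointly stationary and share the same demand. It suffices to show that $y=y'$.

Let $e_{i,k}=w_i(G'_{i,k}-G_{i,k})$, so that $e_{i,0}=0$. Then
$$
\dot e_{i,k}=a_i'(e_{i,k-1}-e_{i,k})+\lambda_i(e_{i,k+1}-e_{i,k})+w_i(a_i'-a_i)y_{i,k-1},
$$
$$
w_j(a_j'-a_j)(t)=\sum_i\int_0^\infty(\lambda_ie_{i,1})(t-u)f_{ij}(u)\,du .
$$

For a fixed realization, these are the forward equations of a single token. At $(i,k)$ the token moves up at rate $a_i'$ and down at rate $\lambda_i$. Moving down from level one starts a ride. When the ride ends in type $j$, the token enters level $k$ with probability $y_{j,k-1}$.

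Let $e(t)$ be the signed measure with masses $e_{i,k}(t)$, and with density $(\lambda_ie_{i,1})(t-u)Q_i(u)$ on rides from type $i$ of age $u$. Its total variation $\|e(t)\|$ is at most $2\gamma$. Its total mass is
$$
\sum_iw_i(\tilde m_i-m_i)\ge0.\tag{A.11}
$$

The linear equations have bounded coefficients, so Gronwall's lemma gives uniqueness in $\ell^1$. Hence $e(t)$ is the image of $e(0)$ under the token's transition kernel, and $\|e(t)\|$ is nonincreasing. Being stationary, it is almost surely constant.

The rates $\lambda_i$ are positive and $P$ is irreducible. From any initial law, the token is therefore at $(1,1)$ with positive probability at all large times. If the positive and negative parts of $e(0)$ were both nonzero, their images would overlap and the norm would decrease. So $e(0)$ has one sign, and (A.11) shows that $e(0)\ge0$. Consequently $a_i\le a_i'$.

It remains to show that the mass (A.11) vanishes. In the finite system, $\sum_kkG^N_{i,k}$ is $O(N)$ and has drift $a_i^N(m_i^N+1)-\lambda_i^Nm_i^N$. Since $T_N\ge N^2$, the limit satisfies $\mathbb E[\lambda_i\tilde m_i]=\mathbb E[a_i(\tilde m_i+1)]$. Subtract (5.3), and average over a period, using that $\tilde m_i-m_i$ is constant in time. This gives
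$$
0=\mathbb E[(a_i-\lambda_i)(\tilde m_i-m_i)]\le(\bar a_i'-\bar\lambda_i)\,\mathbb E[\tilde m_i-m_i].
$$
By Proposition 5.3(c), $\bar a_i'<\bar\lambda_i$. Hence $\tilde m_i=m_i$. The nonnegative measure $e(0)$ then has mass zero, so $y=y'$.

For constant demand, apply the result to the equilibrium $y_i'=\nu_\infty^{\rho_i(\theta^*)}$. ∎

### A.6 Proof of Proposition 7.1

Divide time into slots of length $s=\log(n+1)/n$. Let $\lambda_i=n$ in the slots numbered $i$ modulo $n$, and let $\lambda_i=0$ otherwise. Then $\bar\lambda_i=1$ and $\rho_i(\theta)=\theta$, so $\theta^*<\gamma$.

First consider a lone bike, and let $\vartheta(\mu)$ be its long-run rate of rides. If rides are instantaneous, a bike that reaches type $i+1$ during slot $i$ leaves in the next slot, unless it misses a geometric number of whole periods. That number has mean $1/(e^{ns}-1)=1/n$, so each ride takes two slots on average. As $\mu\to\infty$, the transition matrices over a slot converge to those of this instantaneous chain, whose period map has one recurrent class. Hence $\vartheta(\mu)\to1/(2s)$. Fix $\mu$ with $\vartheta(\mu)>1/(3s)$.

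Now take a small fleet $\gamma$. For large $N$, the arrival intensity at every station is at most $2\mu n\gamma$. Its occupancy $X$ is thus dominated by that of a station with this constant arrival rate. By (A.10),
$$
\limsup_{t\to\infty}\mathbb E(X(t)-1)^+=O(\gamma^2),
$$
uniformly in large $N$.

Rides start from the station at rate $\lambda_i(X-(X-1)^+)$. Consider the expected fractions of the fleet that are parked in, or riding from, each type. They solve the forward equation of the lone bike, with a forcing term that has sum zero and is eventually $O(\gamma)$. The lone bike's transition matrix over a period is irreducible and aperiodic, so vectors of sum zero decay exponentially. It follows that
$$
\theta_N=\frac MN\big(\vartheta(\mu)+O(\gamma)\big).
$$
For small $\gamma$, this gives $\liminf_N\theta_N\ge\gamma/(3s)>\theta^*/(3s)$. ∎
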